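# The asynchronous dual ascent needs only weak duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bianchi, Ananduta and Grammatico proved that the distributed dual ascent solves strongly convex problems with coupling constraints despite bounded delays and uncoordinated updates. We give a short, self-contained proof of their theorem. One scalar accounts for all outdated information, and weak duality turns square summability of the dual increments into primal convergence. The argument uses neither the gradient of the dual function nor a dual solution. As a result, the Slater and rank conditions of the original theorem can be replaced by feasibility.

## I. Introduction

In the distributed dual ascent, each agent minimizes a local Lagrangian and corrects its multipliers according to the constraint violation it observes. Without a common clock, both operations use old data: an agent reads outdated decisions, which were themselves computed from outdated multipliers. Bianchi, Ananduta and Grammatico [1, Th. 1] showed that the decisions still converge to the optimum, under step-size bounds that can be checked locally. Our purpose is to simplify the proof of this result.

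*Literature review:* The partially asynchronous model is due to Bertsekas and Tsitsiklis [2, §7]. So is the standard way to analyze it, which is to bound the delay error by recent increments and to sum a descent inequality over time. Low and Lapsley [3] applied this method to a dual flow control algorithm. Su et al. [4] allow inexact local solutions and obtain rates, for affine constraints, smooth costs on compact sets, and a single clock and step size for the multipliers.

The only proof we know in the generality of [1] is the original one. It rewrites the algorithm in terms of second order neighbors and triply indexed delays, and imports the smoothness of the dual function and a weighted descent lemma [5]. It then uses coercivity to bound the multipliers, shows that they approach the dual solution set, and recovers the primal solution by strong duality.

*Contributions:* We keep the summation step of [1], [2] and simplify what comes before and after it.

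- A rescaling reduces the network, the step sizes and the problem constants to one number $\mu$. Both layers of delay are absorbed in one maximum over a time window. The ascent inequality is then scalar and follows directly from strong convexity.
- We pass to the limit without studying the convergence or the boundedness of the multipliers. It suffices that they grow at most like $\sqrt{k}$. This idea comes from Boyle and Dykstra's analysis of Dykstra's algorithm [6]; see [7] for its dual form and [8] for a distributed version.

We also address a misprinted constant in [1] (Remark 1). A brief additional argument shows that this constant can be deleted, so both the printed and the intended statements are covered.

*Notation:* $\mathbb N$ contains $0$, and $\|\cdot\|$ denotes the Euclidean or the spectral norm. For a vector $v$ with blocks $v_1,\dots,v_N$, we write $|v|:=(\|v_1\|,\dots,\|v_N\|)\in\mathbb R^N$. Inequalities between vectors are componentwise, and time intervals contain integers only.

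## II. Problem setup and mathematical background

The agents $\mathcal I=\{1,\dots,N\}$ are the nodes of an undirected graph, and $\mathcal N_i$ consists of $i$ and its neighbors. Given $f_j:\mathbb R^{n_j}\to\mathbb R\cup\{\infty\}$ and $g_{i,j}:\mathbb R^{n_j}\to\mathbb R^{m_i}$, the problem is

$$
\begin{aligned}
\min_x\quad & f(x):=\sum_{j\in\mathcal I}f_j(x_j)\\
\text{s.t.}\quad & g_i(x):=\sum_{j\in\mathcal N_i}g_{i,j}(x_j)\in\mathbb R_{\le0}^{p_i}\times\{0\}^{m_i-p_i},\quad\forall i\in\mathcal I .
\end{aligned}\tag{1}
$$

**Assumption 1.** For all $i\in\mathcal I$ and $j\in\mathcal N_i$:

(i) $f_j$ is closed, proper and strongly convex with modulus $\rho_j>0$;

(ii) on $\operatorname{dom}f_j$, the map $g_{i,j}$ is Lipschitz with constant $\theta_{i,j}>0$, its first $p_i$ components are convex, and the others are affine;

(iii) some point of $\operatorname{dom}f$ satisfies the constraints in (1). □

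In place of (iii), [1] requires a Slater point and an equality constraint matrix of full row rank.

Let $g:=(g_i)_{i\in\mathcal I}$, $\Omega_i:=\mathbb R_{\ge0}^{p_i}\times\mathbb R^{m_i-p_i}$ and $\Omega:=\prod_i\Omega_i$. The Lagrangian is

$$
L(x,y):=f(x)+\langle g(x),y\rangle=\sum_jL_j(x_j,y),\qquad L_j(x_j,y):=f_j(x_j)+\sum_{i\in\mathcal N_j}\langle g_{i,j}(x_j),y_i\rangle .
$$

For $y\in\Omega$, the function $L_j(\cdot,y)$ is proper and $\rho_j$-strongly convex. It is closed because each $g_{i,j}$ extends continuously from $\operatorname{dom}f_j$ to its closure. Hence it has a unique minimizer $z_j(y)$, and

$$
L_j(x_j,y)\ge L_j(z_j(y),y)+\tfrac{\rho_j}{2}\|x_j-z_j(y)\|^2\qquad\forall x_j. \tag{2}
$$

The closed, strongly convex function $\sup_{y\in\Omega}L(\cdot,y)$ equals $f$ at feasible points and $\infty$ elsewhere. Thus (1) has a unique solution $x^\star$, and

$$
f^\star:=f(x^\star)=\min_x\,\sup_{y\in\Omega}L(x,y). \tag{3}
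$$

Let $z(y):=(z_j(y))_{j\in\mathcal I}$, and let $q(y):=L(z(y),y)$ be the dual function. Since $L(x^\star,y)\le f^\star$, summing (2) at $x^\star$ gives weak duality in the form

$$
\sum_j\tfrac{\rho_j}{2}\|z_j(y)-x_j^\star\|^2\le f^\star-q(y)\qquad\forall y\in\Omega. \tag{4}
$$

## III. Asynchronous distributed dual ascent

Agent $i$ is active at the times in a set $T_i\subseteq\mathbb N$. At time $k$, its information about $j\in\mathcal N_i$ dates from time $\tau_{i,j}^k\in\mathbb N$. The constraint value it observes is therefore

$$
\hat g_i(k):=\sum_{j\in\mathcal N_i}g_{i,j}\big(x_j(\tau_{i,j}^k)\big).
$$

**Algorithm 1** ([1])**.** Start from $y_i(0)=0$ and $x_i(0)=\operatorname{argmin}f_i$. If $k\in T_i$, set

$$
\begin{aligned}
x_i(k+1)&=\operatorname*{argmin}_{x_i}\Big(f_i(x_i)+\sum_{j\in\mathcal N_i}\langle g_{j,i}(x_i),y_j(\tau_{i,j}^k)\rangle\Big),\\
y_i(k+1)&=\operatorname{proj}_{\Omega_i}\big(y_i(k)+\gamma_i\hat g_i(k)\big).
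\end{aligned}
$$

If $k\notin T_i$, leave $x_i$ and $y_i$ unchanged. □

**Assumption 2** (Partial asynchronism)**.** For some integer $Q\ge1$, and all $k\in\mathbb N$, $i\in\mathcal I$, $j\in\mathcal N_i$, the set $T_i$ meets $[k,k+Q-1]$, and $k-Q\le\tau_{i,j}^k\le k$. □

The step-size bounds involve the constants

$$
\theta_j:=\Big(\sum_{i\in\mathcal N_j}\theta_{i,j}^2\Big)^{1/2},\quad
\phi_i:=\sum_{j\in\mathcal N_i}\frac{\theta_j^2}{\rho_j},\quad
\ell_i:=\sum_{j\in\mathcal N_i}\theta_{i,j}\frac{\theta_j}{\rho_j},\quad
\xi_i:=\sum_{j\in\mathcal N_i}\sum_{l\in\mathcal N_j}\theta_{l,j}\frac{\theta_j}{\rho_j}.
$$

**Theorem 1** (cf. [1, Th. 1])**.** *Under Assumptions 1 and 2, Algorithm 1 yields $x(k)\to x^\star$ whenever the step sizes $\gamma_i>0$ satisfy*

$$
\gamma_i^{-1}>\tfrac12\phi_i+\tfrac32Q(\ell_i+\xi_i)\qquad\forall i\in\mathcal I. \tag{5}
$$

**Remark 1.** In [1, Eq. (11)], $\phi_i$ is printed with denominator $\rho_i$ instead of $\rho_j$. The descent lemma used there requires $\rho_j$, as in [5, Lem. 2.2], and can fail with $\rho_i$ (see §V). The next result makes the distinction immaterial. In particular, it implies [1, Th. 1] exactly as printed. □

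**Theorem 2.** *Theorem 1 remains true if (5) is weakened to*

$$
\gamma_i^{-1}>\tfrac32Q(\ell_i+\xi_i)\qquad\forall i\in\mathcal I. \tag{6}
$$

## IV. Convergence analysis

We show that the increments of $y$ are square summable, and that this alone forces $x(k)\to x^\star$. The step sizes enter only through $\mu:=\|\Theta\|^2$, where $\Theta\in\mathbb R^{N\times N}$ has entries $\Theta_{i,j}:=\theta_{i,j}\sqrt{\gamma_i/\rho_j}$ for $j\in\mathcal N_i$, and $0$ otherwise.

**Lemma 1.** *Condition (5) implies $(3Q+\frac12)\mu<1$, and (6) implies $3Q\mu<1$.*

*Proof.* The matrix $\Theta^\top$ attains its norm at a nonnegative unit vector, which we write as $(v_i/\sqrt{\gamma_i})_i$. Thus $\sum_i\gamma_i^{-1}v_i^2=1$ and $\mu=\sum_ju_j^2/\rho_j$, where $u_j:=\sum_{l\in\mathcal N_j}\theta_{l,j}v_l$. By Cauchy–Schwarz, $u_j\le\theta_jV_j$ with $V_j:=(\sum_{i\in\mathcal N_j}v_i^2)^{1/2}$. Applying this to both factors of $u_j^2$, or to only one and using $2v_lV_j\le v_l^2+V_j^2$, we get

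$$
\mu\le\sum_i\phi_iv_i^2,\qquad
2\mu\le\sum_j\frac{\theta_j}{\rho_j}\sum_{l\in\mathcal N_j}\theta_{l,j}(v_l^2+V_j^2)=\sum_i(\ell_i+\xi_i)v_i^2 .
$$

Now multiply (5) or (6) by $v_i^2$ and sum over $i$. ∎

Use $\sqrt{\rho_j}\,x_j$ and $y_i/\sqrt{\gamma_i}$ as new variables, and multiply $g_{i,j}$ by $\sqrt{\gamma_i}$. The Lagrangian is unchanged. Since each $\Omega_i$ is a cone, the new iterates are those of Algorithm 1 with unit steps. **We may therefore assume that $\gamma_i=\rho_j=1$ and that $g_{i,j}$ is $\Theta_{i,j}$-Lipschitz.**

Set $y(k):=0$ for $k<0$, and $d(k):=y(k+1)-y(k)$. The optimality condition of the projection reads

$$
\langle\hat g_i(k)-d_i(k),\,v_i-y_i(k+1)\rangle\le0\qquad\forall k\in T_i,\ v_i\in\Omega_i. \tag{7}
$$

We measure how far the recent multipliers are from a point $w\in\Omega$ by

$$
\varepsilon_k(w):=\Big(\sum_i\ \max_{k-3Q\le s\le k}\|y_i(s)-w_i\|^2\Big)^{1/2}.
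$$

The triangle inequality, applied in each block and then in $\mathbb R^N$, gives

$$
\varepsilon_t(y(k))\le\sum_{s=t-3Q}^{k-1}\|d(s)\|\qquad\text{for }0\le t\le k. \tag{8}
$$

**Lemma 2.** *For all $k\in\mathbb N$ and $w,\,w+h\in\Omega$,*

$$
\|x(k)-z(w)\|\le\sqrt\mu\,\varepsilon_k(w),\qquad\|\hat g(k)-g(z(w))\|\le\mu\,\varepsilon_k(w), \tag{9}
$$

$$
q(w+h)-q(w)\ge\langle\hat g(k),h\rangle-\mu\|h\|\big(\varepsilon_k(w)+\tfrac12\|h\|\big). \tag{10}
$$

*Proof.* For $y\in\Omega$, add (2) at $(z_j(w),y)$ to (2) at $(z_j(y),w)$. The costs cancel, leaving

$$
\|z_j(y)-z_j(w)\|^2\le\sum_{i\in\mathcal N_j}\langle g_{i,j}(z_j(w))-g_{i,j}(z_j(y)),\,y_i-w_i\rangle .
$$

Hence $\|z_j(y)-z_j(w)\|\le\sum_i\Theta_{i,j}\|y_i-w_i\|$.

Let $t\in[k-Q,k]$, $t\ge0$. The last update of agent $j$ before $t$ took place at a time at least $k-2Q$. So $x_j(t)$ is $z_j$ evaluated at multipliers $y_i(s_i)$ with $s_i\in[k-3Q,k]$. If there was no such update, then $k<2Q$ and the same holds with $s_i=0$. Writing $E\in\mathbb R^N$ for the vector with entries $E_i:=\max_{k-3Q\le s\le k}\|y_i(s)-w_i\|$, we obtain

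$$
|x(t)-z(w)|\le\Theta^\top E\quad\text{for all such }t,\qquad\text{and hence}\qquad|\hat g(k)-g(z(w))|\le\Theta\Theta^\top E .
$$

Since $\|E\|=\varepsilon_k(w)$, this proves (9).

Finally, let $z:=z(w)$ and $z':=z(w+h)$. As $|g(z')-g(z)|\le\Theta|z'-z|$, inequality (2) gives

$$
\begin{aligned}
q(w+h)&=L(z',w)+\langle g(z'),h\rangle\\
&\ge q(w)+\tfrac12\|z'-z\|^2+\langle g(z),h\rangle-\sqrt\mu\,\|z'-z\|\|h\|\\
&\ge q(w)+\langle g(z),h\rangle-\tfrac\mu2\|h\|^2 .
\end{aligned}
$$

Together with (9), this proves (10). ∎

Choosing $v_i=y_i(k)$ in (7) gives $\langle\hat g(k),d(k)\rangle\ge\|d(k)\|^2$, as inactive agents contribute zero. By (8) and (10),

$$
q(y(k+1))-q(y(k))\ge\big(1-\tfrac\mu2\big)\|d(k)\|^2-\mu\sum_{s=k-3Q}^{k-1}\|d(k)\|\|d(s)\|. \tag{11}
$$

**Lemma 3.** *If $\sum_k\|d(k)\|^2<\infty$, then $x(k)\to x^\star$.*

*Proof.* The right-hand side of (11) is absolutely summable and $q\le f^\star$, so $q(y(k))$ has a finite limit $\bar q$. By (4), the points $z^k:=z(y(k))$ are bounded. By (8) and (9), $x(k)-z^k\to0$. In view of (4), it remains to prove that $\bar q\ge f^\star$.

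For $k\ge Q$ and $i\in\mathcal I$, let $t\in[k-Q,k-1]$ be the last update of agent $i$ before $k$, and put

$$
e_i(k):=g_i(z^k)-\hat g_i(t)+d_i(t).
$$

By (8) and (9), $\|e_i(k)\|\le(\mu+1)\sum_{s=k-4Q}^{k-1}\|d(s)\|$, so $e$ is square summable. Since $y_i(t+1)=y_i(k)$, inequality (7) gives, for every $v\in\Omega$,

$$
L(z^k,v)-q(y(k))=\langle g(z^k),v-y(k)\rangle\le\langle e(k),v-y(k)\rangle. \tag{12}
$$

By Cauchy–Schwarz, $\|y(k)\|\le\sum_{s<k}\|d(s)\|=O(\sqrt k)$. Also $\liminf_kk\|e(k)\|^2=0$, because $\sum_k1/k$ diverges. Take a subsequence along which $\sqrt k\,\|e(k)\|\to0$ and $z^k$ converges to some $\bar z$. Along it, the right-hand side of (12) tends to zero for every $v$. Lower semicontinuity gives $L(\bar z,v)\le\bar q$ for all $v\in\Omega$, and (3) yields $f^\star\le\bar q$. ∎

### A. Proof of Theorem 1

Sum (11) over $0\le k<K$ and use $2\|d(k)\|\|d(s)\|\le\|d(k)\|^2+\|d(s)\|^2$:

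$$
f^\star-q(0)\ge q(y(K))-q(0)\ge\big(1-(3Q+\tfrac12)\mu\big)\sum_{k<K}\|d(k)\|^2 .
$$

The coefficient is positive by Lemma 1, so Lemma 3 applies. ∎

### B. Proof of Theorem 2

We perform the same summation along a running average of the multipliers. Testing (7) against past iterates in this way is inspired by Zames–Falb multipliers [9]. Auxiliary sequences are also common in asynchronous analysis [10], and a similar average appears in the algorithm of [11].

Let $w(0):=0$, and let $w_i(k+1):=\frac12(w_i(k)+y_i(k+1))$ if $k\in T_i$, and $w_i(k+1):=w_i(k)$ otherwise. Then $w(k)\in\Omega$. Put

$$
r(k):=y(k)-w(k),\qquad a(k):=w(k+1)-w(k),\qquad b(k):=r(k+1)-r(k),
$$

with $a(k)=b(k)=0$ for $k<0$. Thus $d=a+b$. Both $a_i(k)$ and $b_i(k)$ vanish for $k\notin T_i$, while

$$
a_i(k)=r_i(k+1),\qquad b_i(k)=w_i(k+1)-y_i(k)\qquad\text{for }k\in T_i. \tag{13}
$$

In particular, $\langle b(k),a(k)\rangle=\langle b(k),r(k+1)\rangle$. Choosing $v_i=w_i(k+1)$ in (7) therefore gives

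$$
\langle\hat g(k),a(k)\rangle\ge\langle d(k),a(k)\rangle=\|a(k)\|^2+\tfrac12\|b(k)\|^2+\tfrac12\big(\|r(k+1)\|^2-\|r(k)\|^2\big). \tag{14}
$$

To bound $\varepsilon_k(w(k))$, fix $i\in\mathcal I$ and $s\in[k-3Q,k]$, and apply (13).

- If $T_i\cap[s,k-1]$ has a first element $t$, then $y_i(s)=y_i(t)$, so $w_i(k)-y_i(s)=b_i(t)+\sum_{\sigma=t+1}^{k-1}a_i(\sigma)$.
- Otherwise $y_i(s)-w_i(k)=r_i(k)$. This equals $a_i(t)$, where $t\in[k-Q,k-1]$ is the last update before $k$, or $0$ if there was none.

In both cases, $\|y_i(s)-w_i(k)\|\le\sum_{\sigma=k-3Q+1}^{k-1}\|a_i(\sigma)\|+\max_{k-3Q\le\sigma<k}\|b_i(\sigma)\|$. Hence

$$
\varepsilon_k(w(k))\le\sum_{\sigma=k-3Q+1}^{k-1}\|a(\sigma)\|+\Big(\sum_{\sigma=k-3Q}^{k-1}\|b(\sigma)\|^2\Big)^{1/2}.
$$

Let $A:=\sum_{k<K}\|a(k)\|^2$ and $B:=\sum_{k<K}\|b(k)\|^2$. Bounding each product by half the sum of the squares, we find

$$
\sum_{k=0}^{K-1}\|a(k)\|\big(\varepsilon_k(w(k))+\tfrac12\|a(k)\|\big)\le(3Q-1)A+\tfrac12(A+3QB)+\tfrac12A=3Q\big(A+\tfrac12B\big).
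$$

Now sum (10) with $w=w(k)$ and $h=a(k)$. By (14) and $r(0)=0$,

$$
f^\star-q(0)\ge q(w(K))-q(0)\ge(1-3Q\mu)\big(A+\tfrac12B\big).
$$

By Lemma 1, $a$ and $b$ are square summable. So is $d=a+b$, and Lemma 3 applies. ∎

## V. Examples

*A problem without dual solutions.* Take one agent with $f(x)=\frac12(x-1)^2$ on the domain $[-1,1]$ and the constraint $x^2\le0$. Assumption 1 holds, $x^\star=0$, and

$$
z(y)=\frac1{1+2y},\qquad q(y)=\frac y{1+2y}.
$$

The dual supremum is not attained, so the argument of [1] does not apply. Theorems 1 and 2 still give $x(k)\to0$.

*The constant in Remark 1.* Take two neighbors with scalar costs $f_1(x_1)=4x_1^2$ and $f_2(x_2)=\frac12x_2^2$, so that $\rho_1=8$ and $\rho_2=1$. Agent 1 holds the constraint $x_2=0$, agent 2 holds $x_1=0$, and all $\theta_{i,j}=1$. Then $q(y)=-\frac12y_1^2-\frac1{16}y_2^2$. Between the points $(0,0)$ and $(1,0)$, the descent inequality [1, Lem. 2] requires $\phi_1\ge1$. The printed formula gives $\phi_1=\frac12$, whereas the one in §III gives $\frac94$.

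## VI. Conclusion

Primal convergence of the asynchronous dual ascent follows from the quadratic growth of the local Lagrangians and the optimality condition of the projection. No constraint qualification is needed, and the term $\phi_i$ can be omitted from the step-size bound of [1]. We do not know whether the resulting condition $3Q\mu<1$ is sharp.

## References

[1] M. Bianchi, W. Ananduta, and S. Grammatico, "The distributed dual ascent algorithm is robust to asynchrony," arXiv:2105.01372, 2021.

[2] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[3] S. H. Low and D. E. Lapsley, "Optimization flow control, I: Basic algorithm and convergence," *IEEE/ACM Transactions on Networking*, vol. 7, no. 6, pp. 861–874, 1999.

[4] Y. Su, Z. Wang, M. Cao, M. Jia, and F. Liu, "Convergence analysis of dual decomposition algorithm in distributed optimization: Asynchrony and inexactness," arXiv:2103.02784, 2021.

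[5] I. Necoara and V. Nedelcu, "On linear convergence of a distributed dual gradient algorithm for linearly constrained separable convex problems," *Automatica*, vol. 55, pp. 209–216, 2015.

[6] J. P. Boyle and R. L. Dykstra, "A method for finding projections onto the intersection of convex sets in Hilbert spaces," in *Advances in Order Restricted Statistical Inference*, Lecture Notes in Statistics, vol. 37. Springer, 1986, pp. 28–47.

[7] N. Gaffke and R. Mathar, "A cyclic projection algorithm via duality," *Metrika*, vol. 36, pp. 29–54, 1989.

[8] C. H. J. Pang, "Distributed deterministic asynchronous algorithms in time-varying graphs through Dykstra splitting," arXiv:1804.11223, 2018.

[9] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, no. 1, pp. 89–108, 1968.

[10] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM Journal on Optimization*, vol. 27, no. 4, pp. 2202–2229, 2017.

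[11] Y. Malitsky, "Golden ratio algorithms for variational inequalities," *Mathematical Programming*, vol. 184, pp. 383–410, 2020.
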